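\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Bal}{\textsc{Balance}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Sparse Logistic Regression of Any Order in Near-Linear Time,\\ with Dependent Covariates and No Heredity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study logistic models whose log-odds are a sum of $s$ interaction terms, each involving at most $d$ of the $p$ covariates. Shanmugam, Kocaoglu, Dimakis and Sanghavi observed that the non-linearity of the link lets a correlation test find the relevant variables of a generic quadratic model over independent biased bits. We show that this phenomenon needs neither independence nor degree two. For every fixed $d$ and generic coefficients, we recover the relevant variables and learn the model in time $p\cdot\mathrm{poly}(s,\log p)$ from $\mathrm{poly}(s,\log p)$ samples. The model may consist of pure interactions, with no main effects. The covariate distribution is unknown and is not perturbed. We require bounded log-odds, that no relevant covariate be nearly determined by the others, and a condition on the terms that holds for every monomial over every finite alphabet not contained in a pair $\{\pm a\}$. The non-linearity is essential: with an affine link, the same problem is as hard as learning parities of order $d$ with noise.
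\end{abstract}

\section{Introduction}
The subject of this paper is \textbf{sparse logistic regression with interactions of arbitrary order}. A vector $X\in\cX^p$ of covariates, over an alphabet of finite size $q\ge2$, has an unknown joint distribution. A label $Y\in\{0,1\}$ is generated by
\begin{equation}\label{eq:model}
\Pr(Y=1\mid X=x)=\sigma(f(x)),\qquad \sigma(t)=\frac{e^t}{1+e^t},\qquad f(x)=c+\sum_{k=1}^s\beta_k\,g_k(x).
\end{equation}
Each \emph{term} $g_k:\cX^p\to[-1,1]$ is an unknown function of the variables in an unknown set $T_k$, with $|T_k|\le d$. The main examples are monomials, products of centered variables, and \emph{crosses} $\prod_{j\in T}\one\{x_j\in E_j\}$ with $\emptyset\ne E_j\subsetneq\cX$. Following \cite{SKDS}, we call $S=\bigcup_kT_k$ the \emph{weak support}. Its size is at most $r=sd$.

Fitting all candidate terms takes about $p^d$ operations. The usual shortcut is to screen the variables one at a time and to fit interactions among the survivors. This can fail in two ways. A variable that acts only through interactions may have no marginal effect. And when the covariates are dependent, all $p$ of them may have one.

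Shanmugam et al.\ \cite{SKDS} asked whether the quadratic case can be solved in time linear in $p$, and found that the link function addresses the first failure. For independent biased bits and a quadratic polynomial $f$ in general position, every relevant variable is correlated with $\sigma(\gamma f)$ for all but finitely many scales $\gamma\in[0,1]$. Their finite sample bound is exponential in $r$ and is for a piecewise linear link. For larger alphabets they give experimental evidence. Dependent covariates and higher orders are outside their setting.

\subsection{Our Contributions}
\textbf{Algorithm:} We give a screening algorithm that avoids both failures. For generic coefficients it runs in time $p\cdot\mathrm{poly}(s,\log p)$ and returns $\mathrm{poly}(s,\log p)$ variables that include $S$ (Theorem~\ref{thm:screen}). A regression on this list then recovers $S$ exactly and learns the model (Theorem~\ref{thm:learn}). The exponent of $p$ is one for every order $d$. We assume no graphical structure, no correlation decay and no bound on the eigenvalues of the covariance matrix. We also assume no heredity: only the intercept and the coefficients of the terms that are present need be generic. For terms in general position, a generic scale $\gamma$ alone suffices, as in \cite{SKDS}.

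\textbf{Analysis:} We prove that a relevant variable responds to a whole convex family of correlation tests (Theorem~\ref{thm:anti}). This leaves enough freedom to choose tests for different variables that are nearly orthogonal, so that only a few can respond. The degree of the polynomials above depends on the range of $f$ and on two non-degeneracy constants. For crosses of any order, the screening bound is polynomial in all parameters, except for the usual exponential dependence on the range of $f$.

\textbf{Limits:} Removing the non-linearity, the genericity, or our condition on the terms makes the problem as hard as sparse parity with noise (Proposition~\ref{prop:hard}). Thus replacing an affine link by the sigmoid lowers the best known running time from $p^{\Omega(d)}$ to near-linear.

\subsection{Related Work}
For worst-case coefficients and arbitrary covariates, the Sparsitron of Klivans and Meka \cite{KM} learns (\ref{eq:model}) in time $p^{O(d)}$. For uniform bits, fast matrix multiplication gives sub-quadratic time at $d=2$ and reduces the exponent by a constant factor for larger $d$ \cite{Valiant,KKK}. The \emph{xyz} algorithm \cite{TMS} finds pairwise interactions with an exponent between one and two that depends on their strength.

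In statistics, sure independence screening \cite{FanSong} takes linear time. It assumes that relevant variables have a marginal signal, and the bound on its list grows with the top eigenvalue of the covariance. Hao and Zhang \cite{HaoZhang} reach interactions through heredity. Generic non-zero coefficients were used for linear models by B\"uhlmann et al.\ \cite{BKM} and for exactly observed polynomials by Kocaoglu et al.\ \cite{KSDK}. With a real response, one can detect interactions by correlating with $Y^2$ \cite{APVZ,KLFL}, and Joshi et al.\ \cite{JMS} characterize what such transformations achieve under product distributions. A binary response has no non-trivial transformation, so here the link must supply it.

Smoothed analysis of learning usually perturbs the covariates. Kalai et al.\ \cite{KST} treat perturbed product distributions. Chandrasekaran and Klivans \cite{CK} learn logarithmic juntas in polynomial time under Markov random fields of logarithmic degree with perturbed external fields. These results allow a worst-case target and restrict the covariates, so they are complementary to ours. We know of no earlier near-linear time guarantee for pure interactions of arbitrary strength and order under general dependence.

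Several of our tools are borrowed. The tests are a form of covariate balancing weights \cite{Zub}, computed by the relaxation method \cite{Agmon}. The count of survivors is a version of the sampling lemma \cite{GW}. The treatment of adaptivity is in the spirit of max-information \cite{Dwork}. The idea of using analyticity in a generic parameter comes from \cite{SKDS}.

\section{Problem Statement}\label{sec:problem}
\begin{problem}
Given independent samples from (\ref{eq:model}) with dependent covariates, can one recover $S$ and learn $\sigma(f)$ in time nearly linear in $p$ and polynomial in $s$?
\end{problem}

We work under three assumptions, with parameters $\delta,\rho,\kappa\in(0,1]$ and $\lambda\ge1$. The algorithm knows these parameters and $s,d$. We write $X_{-T}$ for the coordinates outside $T$.

\medskip\noindent\textbf{Overlap.} For every $i\in S$ and $a\in\cX$, we have $\Pr(X_i=a\mid X_{-i})\ge\delta$ almost surely.

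This holds for Markov random fields of bounded width, at any temperature. It also holds for an arbitrary distribution once each relevant coordinate is independently replaced by a uniform symbol with probability $q\delta$. No such condition is placed on the irrelevant variables, which may even be functions of one another. Some condition of this kind is needed, since an exact copy of a relevant variable makes $S$ unidentifiable.

\medskip\noindent\textbf{Genericity.} The law of $X$ and the terms are fixed first. The coefficients are then drawn once, in one of two ways.
\begin{itemize}[itemsep=1pt]
\item[(W)] \emph{Generic weights.} The numbers $c,\beta_1,\dots,\beta_s$ are independent, each uniform on its own interval of length $\rho$ inside $[-\lambda,\lambda]$. For all values in these intervals, $\|f\|_\infty\le\lambda$.
\item[(G)] \emph{Generic scale.} We have $f=\gamma g$, where $g$ is a fixed $[-1,1]$-valued function of the variables in $S$, and $\gamma$ is uniform on an interval of length $\rho$ inside $[0,\lambda]$. We regard $g$ as the only term, so $s=1$ and $T_1=S$.
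\end{itemize}

\begin{definition}\label{def:expose}
A term $g$ with variable set $T$ \emph{exposes} $i\in T$ with strength $\kappa$ if there are a symbol $a\in\cX$ and a $1$-Lipschitz function $\varphi:[-1,1]\to[-1,1]$ such that
\begin{equation}\label{eq:expose}
\E[\varphi(g(X))\mid X_i=a,\,X_{-T}]\le0\ \text{ a.s.},\qquad \E[\varphi(g(X))\one\{X_i\ne a\}]\ge\kappa .
\end{equation}
\end{definition}

\noindent\textbf{Exposure.} Every $i\in S$ is exposed with strength $\kappa$ by some term. Under (G), we also require $\varphi$ to be odd.

Informally, the value of the term must carry some information about $X_i$. For the usual terms this follows from overlap.

\begin{proposition}\label{prop:examples}
Assume overlap, and let $g$ be a term with variable set $T\ni i$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Suppose $g$ attains a value $v$, and there are $a\in\cX$ and $0<\Delta\le1$ such that $|g(x)-v|\ge\Delta$ whenever $x_i=a$. Then $g$ exposes $i$ with strength $\Delta\delta^{|T|}$. This applies to every product $\prod_{j\in T}u_j(x_j)$ with $\max|u_j|=1$ and $|u_i|$ non-constant.
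\item Suppose $\cX=\{\pm1\}$ and $g=\prod_{j\in T}x_j$. If $\E[\prod_{j\in T\setminus\{i\}}X_j\mid X_i,X_{-T}]$ is almost surely at least $\Delta>0$, or almost surely at most $-\Delta$, then $g$ exposes $i$ with strength $\Delta\delta$.
\item Let $f_0=c+\sum_k\beta_kg_k$ take values in $[-1,1]\setminus\{0\}$, and suppose $|f_0(x)|$ determines $g_1(x),\dots,g_s(x)$. If some $g_k$ exposes $i$, then $f_0$, viewed as one term, exposes $i$ with an odd $\varphi$ and a positive strength.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

Part (a) covers all crosses, and all rescaled monomials over a real alphabet with two different absolute values, such as $\{0,1\}$, $\{0,1,2\}$ or $\{\pm1,\pm2\}$. It also covers rescaled products $\prod_j(x_j-\mu_j)$ of bits with $\mu_j\ne0$. Part (b) covers all parities of independent biased bits, and products of two dependent bits whose conditional biases each keep one sign. The hypothesis of (c) follows from the general position condition of \cite{SKDS}, so under that condition their model is a special case of (G).

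\section{Simple Example: Non-linearity Makes a Hard Problem Easy}\label{sec:example}
Let $X$ be uniform on $\{\pm1,\pm2\}^p$ and let $g(x)=\prod_{j\in T}(x_j/2)$, where $|T|=d\ge2$. With the affine link $\Pr(Y=1\mid X)=c+\beta g(X)$, the label is independent of every set of $d-1$ covariates. With the sigmoid, for $i\in T$,
\[
\E[Y\mid X_i=x]=\sigma(c)+\frac{\beta^2\sigma''(c)}{8}\Big(\frac58\Big)^{d-1}x^2+O(\beta^4).
\]
For $c\ne0$ and small $\beta\neq0$, this depends on $x$.

This difference has computational consequences. In the \emph{noisy parity problem} one sees pairs $(Z,V)$, with $Z$ uniform on $\{\pm1\}^p$, $V\in\{\pm1\}$ and $\E[V\mid Z]=\frac12\prod_{j\in T}Z_j$, and must find $T$. All known algorithms take time $p^{\Omega(d)}$. For $d=2$ this is a form of the light bulb problem \cite{Valiant}.

\begin{proposition}\label{prop:hard}
Each noisy parity sample can be turned, in time $O(p)$, into a sample from any of the following models with the same set $T$.
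\begin{enumerate}[itemsep=1pt]
\item (No non-linearity.) The affine model above, for any $c\in[\frac14,\frac34]$ and $\beta\in(0,\frac18]$.
\item (No genericity.) Model (\ref{eq:model}) with $X$ as above, $c=0$, $\beta_1=\ln3$ and the single term $g_1=\log_3\frac{2+g}{2-g}$, which exposes all its variables.
\item (No exposure.) Model (\ref{eq:model}) with uniform bits and $f=c+\beta\prod_{j\in T}x_j$, for any $|c|\le\frac12$ and $\beta\in(0,\frac12]$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

\subsection{Key Ideas: Why is dependence harmless?}
Consider a test $\psi$ for the variable $i$ that equals a positive constant wherever $x_i\ne a$. If the event $g=v$ forces $x_i\ne a$, then $\psi$ is correlated with that event, whatever its values where $x_i=a$. Now view the correlation of $\psi$ with $Y$ as a function of $(c,\beta)$. Derivatives in $c$ generate all powers of $\sigma(f)$, and derivatives in $\beta$ bring down powers of $g$. A suitable combination of derivatives therefore isolates the event $g=v$. So the function has a large derivative at every point, and it is rarely small.

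The values of $\psi$ where $x_i=a$ are still free. We use them to make the tests of different variables nearly orthogonal, without looking at the labels. Bessel's inequality then limits the number of tests that respond.

Orthogonalizing $p$ tests would take time $p^2$. We first reduce the field to about $\sqrt p$ candidates, by comparing each variable with a growing random reference set and dropping it as soon as its test fails. We then orthogonalize the candidates on a second sample. The candidates depend on the coefficients through the first sample, but that sample is too small to use up their randomness.

\section{Algorithms}
As in \cite{SKDS}, we separate two tasks: finding a short list that contains $S$, and fitting a model on that list. Only the first involves all $p$ variables.

\subsection{A Balanced Correlation Test}
Fix a sample $(X_t,Y_t)_{t\le n}$, a symbol $a$ and a threshold $\tau\in(0,1]$. For $u,w\in\R^n$ put $\ip uw=\frac1n\sum_tu_tw_t$ and $\|u\|^2=\ip uu$. We identify a function on $\cX^p$ with its vector of values on the sample. The admissible tests for variable $i$ form the box
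\[
\cB_{i,a}=\{\psi\in\R^n:\ \psi_t=\delta\text{ if }X_{ti}\ne a,\quad -1\le\psi_t\le0\text{ if }X_{ti}=a\}.
\]
A vector $\psi$ is \emph{heavy} if $|\ip Y\psi|\ge\tau$. Algorithm~\ref{alg:balance} looks for an admissible test that is nearly orthogonal to a given list $W$. It is deterministic and reads only $W$ and column $i$ of the data. Projection onto the box is done coordinate by coordinate.

\begin{algorithm}[ht]
\caption{$\Bal(i,W)$}\label{alg:balance}
\begin{algorithmic}
\STATE \textbf{Input:} Variable $i$, list $W$ of vectors in $[-1,1]^n$, symbol $a$, threshold $\tau$.
\STATE Set $\alpha=\tau^2/2$ and $\psi_t=\delta\,\one\{X_{ti}\ne a\}$.
\FOR{$\lfloor4/\alpha^2\rfloor+1$ iterations}
\STATE If $|\ip\psi w|\le\alpha$ for all $w\in W$, \textbf{return} $\psi$.
\STATE Let $w$ be the first vector in $W$ with $|\ip\psi w|>\alpha$.
\STATE Replace $\psi$ by the projection of $\psi-\frac\alpha2\,\mathrm{sign}(\ip\psi w)\,w$ onto $\cB_{i,a}$.
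\ENDFOR
\STATE \textbf{return} the zero vector.
\end{algorithmic}
\end{algorithm}

The \emph{chain} of a sequence of distinct variables $j_1,j_2,\dots$ is the sequence of vectors
\[
w_k=\Bal\big(j_k,(w_1,\dots,w_{k-1})\big).
\]
One call to $\Bal$ costs $O(n(|W|+1)\tau^{-4})$ arithmetic operations, so a chain of length $b$ costs $O(nb^2\tau^{-4})$.

\subsection{Screening in Two Stages}
Algorithm~\ref{alg:screen} uses two independent samples, of sizes $n_1,n_2$, with thresholds $\tau_1,\tau_2$. These are specified in (\ref{eq:params}). For a target failure probability $\eta$, we put $\zeta=\eta/(7r)$.

\begin{algorithm}[ht]
\caption{Screen for the Weak Support}\label{alg:screen}
\begin{algorithmic}
\STATE If $\sqrt p<r/\zeta$, \textbf{return} $[p]$. Otherwise set $m=\lfloor\log_2\sqrt p\rfloor$ and $L=\emptyset$.
\FOR{each symbol $a\in\cX$}
\STATE \textbf{Stage 1} (first sample, threshold $\tau_1$).
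\STATE Draw $j_1,\dots,j_{2^m}$ from $[p]$ uniformly without replacement and compute their chain $(w_k)$.
\STATE Set $A_0=[p]\setminus\{j_1,\dots,j_{2^m}\}$.
\FOR{$l=1$ \textbf{to} $m$}
\STATE Draw $b_l$ uniformly from $\{2^{l-1},\dots,2^l-1\}$.
\STATE Set $A_l=\{i\in A_{l-1}:\Bal(i,(w_1,\dots,w_{b_l}))\text{ is heavy}\}$.
\STATE If $\sum_{k=0}^l2^k|A_k|>5p/(\zeta\tau_1^2)$, abandon this symbol.
\ENDFOR
\STATE \textbf{Stage 2} (second sample, threshold $\tau_2$).
\FOR{$R=\lceil r\ln(1/\zeta)\rceil$ rounds}
\STATE Order $A_m$ uniformly at random and compute its chain.
\STATE Add to $L$ every variable whose vector is heavy.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $L$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of Balanced Correlation Tests}\label{sec:analysis}
Fix $i\in S$ and a term $g$ that exposes it through $(a,\varphi)$. Under (W), let $\theta=(c,\beta)$, where $\beta$ is the weight of $g$, and condition on all other weights. Under (G), let $\theta=\gamma$. In both cases $\theta$ is uniform on a square or interval $\Theta$ of side $\rho$. The log-odds $f_\theta(x)$ are affine in $\theta$, with slopes in $[-1,1]$.

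\begin{theorem}\label{thm:anti}
There are $K,C_1\ge1$, depending only on $\delta\kappa$ and $\lambda$, with the following property. Fix any sample points and any $\psi\in\cB_{i,a}$ with $\ip{\varphi(g)}\psi\ge\delta\kappa/2$. Let $F(\theta)=\ip{\sigma(f_\theta)}\psi$. Then for all $t>0$,
\[
\Pr_{\theta}\big(|F(\theta)|\le t\big)\le C_1t^{1/K}/\rho .
\]
Under (W), if $g$ is a cross, $a\notin E_i$ and $\varphi(u)=u$, one can take $K=1$ and $C_1=16e^\lambda/(\delta\kappa)$.
\end{theorem}
\begin{proof}
The details are in Appendix~\ref{app:anti}. We construct a differential operator in $\theta$ that turns $\sigma(f_\theta)$ into an approximation of $\varphi(g)$. It follows that $F$ has a large derivative of bounded order at every point, and a sublevel set estimate applies.
\end{proof}

\textbf{Remark:} The proof is unchanged when sample averages are replaced by expectations. Take $\psi=\delta-\delta\one\{X_i=a\}/\Pr(X_i=a)$, for which (\ref{eq:expose}) gives $\E[\varphi(g)\psi]\ge\delta\kappa$. Then, with probability at least $1-\eta$,
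\[
|\mathrm{Cov}(Y,\one\{X_i=a\})|\ge(\rho\eta/C_1)^K.
\]
So the plain correlation test already has a polynomial margin, for the sigmoid link and any finite alphabet. The role of balancing is to remove the irrelevant variables.

\section{Weak Support Learning: Sample Complexity and Running Time}
Let $\eta\in(0,\frac12]$ and put
\[
N=\frac{q\,s\,d\,\ln(2p)}{\rho\,\eta}.
\]
Probabilities below are over the coefficients, the samples and the coins of the algorithm.

\begin{theorem}\label{thm:screen}
Assume overlap, exposure, and either (W) or (G). There is a constant $C=C(\delta,\kappa,\lambda)$ such that Algorithm~\ref{alg:screen} uses at most $N^C$ samples and $p\,N^C$ arithmetic operations, and outputs a list $L$ of at most $N^C$ variables. With probability at least $1-\eta$, we have $S\subseteq L$.

Under (W), suppose all terms are crosses, of any order, with $\Pr(g_k(X)=1)\ge\kappa$. Then $N^C$ can be replaced by $(Ne^\lambda/(\delta\kappa))^{C_0}$ for an absolute constant $C_0$.
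\end{theorem}
\begin{proof}
The details are in Appendix~\ref{app:screen}. A chain has at most $2/\tau^2$ heavy vectors. Since the reference variables are random, about $p/(2^l\tau_1^2)$ variables at most survive level $l$, and each of them costs about $2^l$ at the next level. The tests of Stage 1 do not depend on $\theta$, so Theorem~\ref{thm:anti} shows that relevant variables survive. Conditioning on the first sample raises the density of $\theta$ by a factor $O(n_1^2)$, which a smaller threshold in Stage 2 absorbs.
\end{proof}

For exact recovery, the terms must really depend on their variables. We say that the model is \emph{$\kappa$-sensitive} if, for each $i\in S$, some term differs by at least $\kappa$ at two points that differ only in coordinate $i$. This is automatic in parts (a) and (b) of Proposition~\ref{prop:examples}, and it is inherited in part (c).

\begin{theorem}\label{thm:learn}
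Assume the hypotheses of Theorem~\ref{thm:screen} and $\kappa$-sensitivity. There is a constant $C'=C'(\delta,\kappa,\lambda)$ and, for every $\varepsilon\in(0,1)$, an algorithm that uses $(N^d/\varepsilon)^{C'}$ samples and $p\,(N^d/\varepsilon)^{C'}$ operations with the following guarantee. With probability at least $1-2\eta$, it outputs $S$ and a function $\hat f$ of $x_S$ such that
\[
\E\big[(\sigma(\hat f(X))-\sigma(f(X)))^2\big]\le\varepsilon .
\]
\end{theorem}
\begin{proof}
We fit the model on $L$, and on $L$ with each variable left out in turn. See Appendix~\ref{app:learn}.
\end{proof}

\textbf{Note:} For polynomials of fixed degree over a fixed alphabet with two different absolute values, Proposition~\ref{prop:examples}(a) makes $\kappa$ a constant. For fixed $\delta$ and $\lambda$, the running time under (W) is then $p\cdot\mathrm{poly}(s,\log p,1/\rho,1/\eta,1/\varepsilon)$. Under (G), the strength given by Proposition~\ref{prop:examples}(c) depends on the gaps between the values of $f_0$. The time is still $p\cdot\mathrm{polylog}(p)$ for each fixed $f_0$, but we do not claim polynomial dependence on its number of monomials.

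\section{Conclusion}
With generic coefficients, the sigmoid makes pure interactions of every order visible to single-variable tests, and balancing keeps those tests selective under general dependence. Together they give near-linear time learning. The exponent $C$ is not optimized and may be large, and we have not evaluated the algorithm empirically. We do not resolve the question of \cite{SKDS} for worst-case coefficients. By Proposition~\ref{prop:hard}, linear time there would give linear time for noisy parities of order two.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:anti}}\label{app:anti}
We begin with two lemmas. The first is the only place where the non-linearity of $\sigma$ is used.

\begin{lemma}\label{lem:operator}
For every $\epsilon>0$ there are $K,M\ge1$, depending only on $\epsilon$ and $\lambda$, such that the following holds. For every $\theta_0\in\Theta$ there is a constant-coefficient differential operator $D$ in $\theta$, of order at most $K$ and with coefficients of total absolute value at most $M$, such that
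\[
\Big|\,D\sigma(f_\theta(x))\big|_{\theta=\theta_0}-\varphi(g(x))\Big|\le\epsilon\qquad\text{for all }x\in\cX^p .
\]
\end{lemma}
\begin{proof}
\textbf{Case (W).} Here $f_\theta(x)=u(x)+c+\beta g(x)$ for a fixed function $u$. Since $\varphi$ is bounded and $1$-Lipschitz, a Bernstein polynomial $\sum_{l\le J}\varphi_lv^l$ approximates it within $\epsilon/2$ on $[-1,1]$. Both $J$ and a bound $M_0\ge\sum_l|\varphi_l|$ can be chosen to depend only on $\epsilon$.

From $\sigma'=\sigma(1-\sigma)$ we get $\sigma^{k+1}=\sigma^k-(\sigma^k)'/k$ for $k\ge1$. By induction, for every polynomial $Q$ there is a polynomial $P$ with
\begin{equation}\label{eq:powers}
\sigma(t)\,Q(\sigma(t))=P(d/dt)\,\sigma(t).
\end{equation}
Fix $l\le J$. The function $z\mapsto(\sigma^{-1}(z))^l/(l!\,z)$ is smooth on the compact interval $\sigma([-\lambda,\lambda])\subset(0,1)$. It is therefore a limit of polynomials $Q$ in the $C^l$ norm. For these $Q$, the left side of (\ref{eq:powers}) tends to $t^l/l!$ in $C^l[-\lambda,\lambda]$. Hence there is a polynomial $P_l$, depending only on $l,\epsilon,\lambda$, such that $h_l=P_l(d/dt)\sigma$ satisfies
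\[
|h_l^{(l)}(t)-1|\le\frac{\epsilon}{2M_0}\qquad\text{for }|t|\le\lambda .
\]
Let $D=\sum_{l\le J}\varphi_l\,\partial_\beta^lP_l(\partial_c)$. Then
\[
D\sigma(f_\theta(x))=\sum_{l\le J}\varphi_l\,g(x)^l\,h_l^{(l)}(f_\theta(x)).
\]
Since $|f_\theta(x)|\le\lambda$ on $\Theta$, this is within $\epsilon$ of $\varphi(g(x))$.

\textbf{Case (G).} Fix $\gamma_0\in[0,\lambda]$ and an odd $\varphi$. Let $\mathcal E$ be the closed span in $C[-1,1]$ of the functions $v\mapsto\partial_\gamma^k\sigma(\gamma v)|_{\gamma=\gamma_0}$, $k\ge0$. Suppose a finite signed measure $\nu$ annihilates $\mathcal E$. The function $\gamma\mapsto\int\sigma(\gamma v)\,d\nu(v)$ is holomorphic in the strip $|\mathrm{Im}\,\gamma|<\pi$, and its Taylor series at $\gamma_0$ is zero. So it vanishes identically.

Differentiating at $0$ gives $\sigma^{(k)}(0)\int v^kd\nu=0$ for all $k$. All odd Taylor coefficients of $\sigma(t)=\frac12+\frac12\tanh(t/2)$ are non-zero, so all odd moments of $\nu$ vanish. Since $\varphi$ is a uniform limit of odd polynomials, $\int\varphi\,d\nu=0$. By the Hahn--Banach theorem, $\varphi\in\mathcal E$.

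Thus some operator $D$ satisfies $|D\sigma(\gamma v)|_{\gamma=\gamma_0}-\varphi(v)|\le\epsilon/2$ for all $v\in[-1,1]$. The same operator has error at most $\epsilon$ for all pairs near $(\gamma_0,\varphi)$. The set of all pairs, with $\varphi$ odd and $1$-Lipschitz, is compact by the Arzel\`a--Ascoli theorem. So finitely many operators suffice, which bounds $K$ and $M$.
\end{proof}

The second lemma is a standard sublevel set estimate (see \cite{CCW}).

\begin{lemma}\label{lem:sublevel}
Let $u$ be smooth on a compact interval, with $|u^{(j)}|\ge c_1>0$ throughout for some $j\ge1$. Then $\{|u|\le t\}$ has length at most $(j+1)\big((j+1)!\,t/c_1\big)^{1/j}$.
\end{lemma}
\begin{proof}
If the set has length $\ell>0$, it contains $j+1$ points at mutual distances at least $\ell/(j+1)$. The divided difference of $u$ at these points has absolute value at most $(j+1)\,t\,((j+1)/\ell)^j$. It equals $u^{(j)}(\xi)/j!$ for some $\xi$ in the interval. Rearranging gives the bound.
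\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
Constants in this proof depend only on $\delta\kappa$ and $\lambda$. Apply Lemma~\ref{lem:operator} with $\epsilon=\delta\kappa/4$. Since $|\psi_t|\le1$, at every $\theta_0\in\Theta$ we have $DF(\theta_0)\ge\delta\kappa/4$. So some partial derivative of $F$ of order at most $K$ has absolute value at least $\delta\kappa/(4M)$ at $\theta_0$. On the other hand, every partial derivative of order $j$ is bounded everywhere by $\|\sigma^{(j)}\|_\infty$.

Suppose $\Theta$ is a square. Fix $K+1$ pairwise non-parallel unit vectors $e$. For $j\le K$, every partial derivative of order $j$ is a fixed linear combination of the directional derivatives $\partial_e^j$, by the Vandermonde determinant. Hence there is a constant $c_1>0$ such that, at each point of $\Theta$, we have $|\partial_e^jF|\ge2c_1$ for some $e$ and some $0\le j\le K$. By the upper bounds on derivatives, $|\partial_e^jF|\ge c_1$ within a constant distance $h_0$ of that point.

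Divide $\Theta$ into squares of side $h=\rho/\lceil1/h_0\rceil$, and choose $(e,j)$ at the center of each. Let $t<c_1$. If $j=0$, the square misses $\{|F|\le t\}$. Otherwise, by Lemma~\ref{lem:sublevel}, each chord parallel to $e$ meets that set in length $O(t^{1/K})$. By Fubini's theorem, the set fills a fraction $O(t^{1/K}/h)=O(t^{1/K}/\rho)$ of the square. Enlarging the constant covers $t\ge c_1$. When $\Theta$ is an interval, the same argument applies with a single direction.

Finally, let $g$ be a cross with $a\notin E_i$. Then $g(X_t)\psi_t=\delta g(X_t)\ge0$ for every $t$. Since $\sigma'\ge e^{-\lambda}/4$ on $[-\lambda,\lambda]$,
\[
\partial_\beta F=\ip{\sigma'(f_\theta)g}{\psi}\ge\frac{e^{-\lambda}}4\ip g\psi\ge\frac{e^{-\lambda}\delta\kappa}{8}.
\]
For each $c$, the values of $\beta$ with $|F|\le t$ therefore lie in an interval of length at most $16e^\lambda t/(\delta\kappa)$.
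\end{proof}

\subsection{Proof of Theorem~\ref{thm:screen}}\label{app:screen}
The first three lemmas hold for every data set.

\begin{lemma}\label{lem:balance}
If some $\psi^*\in\cB_{i,a}$ has $|\ip{\psi^*}w|\le\tau^2/4$ for all $w\in W$, then $\Bal(i,W)$ returns an element of $\cB_{i,a}$.
\end{lemma}
\begin{proof}
Initially $\|\psi-\psi^*\|^2\le1$. In an update with $\varsigma=\mathrm{sign}\ip\psi w$, we have $\varsigma\ip{\psi-\psi^*}w\ge\alpha/2$. Hence
\[
\|\psi-\tfrac\alpha2\varsigma w-\psi^*\|^2\le\|\psi-\psi^*\|^2-\tfrac{\alpha^2}2+\tfrac{\alpha^2}4 .
\]
Projection onto the box does not increase the distance to $\psi^*$. So there are at most $\lfloor4/\alpha^2\rfloor$ updates.
\end{proof}

\begin{lemma}\label{lem:bessel}
A chain contains at most $2/\tau^2$ heavy vectors.
\end{lemma}
\begin{proof}
The vectors of a chain have norm at most one, and their pairwise inner products are at most $\tau^2/2$ in absolute value. Suppose $h$ of them are heavy. Let $z$ be their sum, each multiplied by the sign of its inner product with $Y$. Then $h^2\tau^2\le\ip Yz^2\le\|z\|^2\le h+h^2\tau^2/2$.
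\end{proof}

\begin{lemma}\label{lem:survivors}
A given symbol is abandoned with probability at most $\zeta$.
\end{lemma}
\begin{proof}
Consider Stage 1 without the abandonment rule. For $1\le b<2^m$, let $H_b$ be the set of $i\notin\{j_1,\dots,j_b\}$ for which $\Bal(i,(w_1,\dots,w_b))$ is heavy. The vector $w_{b+1}$ is heavy exactly when $j_{b+1}\in H_b$. Given $j_1,\dots,j_b$, this has probability at least $|H_b|/p$. Lemma~\ref{lem:bessel} therefore gives $\sum_b\E|H_b|\le2p/\tau_1^2$.

We have $A_l\subseteq H_{b_l}$, and $b_l$ is an independent uniform choice from a block of $2^{l-1}$ values. The blocks are disjoint, so
\[
\E\sum_{l=0}^m2^l|A_l|\le p+2\sum_b\E|H_b|\le5p/\tau_1^2 .
\]
Markov's inequality completes the proof.
\end{proof}

Now fix $i\in S$, and let $g,a,\varphi,\theta$ be as in Section~\ref{sec:analysis}. Let $T$ be the variable set of $g$. In the next lemma, $U$ stands for everything the algorithm knows before it draws the current sample.

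\begin{lemma}\label{lem:test}
Let $U$ be a random variable such that the density of $\theta$ given $U$ is at most $\Lambda$ times the uniform density. Given $(U,\theta)$, draw $n$ independent samples from the model. Let $W$ be a list of at most $p$ vectors in $[-1,1]^n$ that is determined by $U$ and the data columns outside $T$. If $\tau\le\delta\kappa$, then
\[
\Pr\big(\Bal(i,W)\text{ is not heavy}\big)\le\Lambda C_1(2\tau)^{1/K}/\rho+6p\,e^{-n\tau^4/32}.
\]
\end{lemma}
\begin{proof}
Write $\psi=\Bal(i,W)$. The covariates are independent of $(U,\theta)$, because their law does not involve $\theta$.

\textbf{Step 1: $\psi$ is admissible.} Let $\pi_t=\Pr(X_{ti}=a\mid X_{t,-i})\in[\delta,1]$ and
\[
\psi^*_t=\delta-\delta\,\one\{X_{ti}=a\}/\pi_t .
\]
Then $\psi^*\in\cB_{i,a}$. Condition on $U$ and all columns other than $i$, which fixes $W$. The $\psi_t^*$ are then independent, have mean zero, and lie in $[\delta-1,\delta]$. By Hoeffding's inequality, $|\ip{\psi^*}w|\le\tau^2/4$ for all $w\in W$, except with probability $2p\,e^{-n\tau^4/8}$. In that case $\psi\in\cB_{i,a}$ by Lemma~\ref{lem:balance}.

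\textbf{Step 2: $\psi$ is correlated with $\varphi(g)$.} Let $\mu_t=\E[\varphi(g(X_t))\mid X_{ti},X_{t,-T}]$. Condition on $U$, column $i$ and the columns outside $T$, which fixes $\psi$ and $\mu$. The variables $\varphi(g(X_t))$ are then independent with means $\mu_t$. So
\[
\ip{\varphi(g)}\psi\ge\ip\mu\psi-\delta\kappa/4,
\]
except with probability $e^{-n\delta^2\kappa^2/32}$. If $\psi\in\cB_{i,a}$ and $X_{ti}=a$, then $\psi_t\le0$, and $\mu_t\le0$ by (\ref{eq:expose}). Hence
\[
\ip\mu\psi\ge\delta\cdot\frac1n\sum_t\mu_t\one\{X_{ti}\ne a\}.
\]
The summands are independent and lie in $[-1,1]$, and by (\ref{eq:expose}) their mean is at least $\kappa$. Their average is at least $3\kappa/4$, except with probability $e^{-n\kappa^2/32}$. Outside the exceptional events so far, $\ip{\varphi(g)}\psi\ge\delta\kappa/2$.

\textbf{Step 3: $\psi$ is heavy.} Condition on $U$ and all the covariates, and suppose the conclusions of Steps 1 and 2 hold. Now $\psi$ is fixed, and the density of $\theta$ is still at most $\Lambda$ times uniform. By Theorem~\ref{thm:anti}, $|F(\theta)|>2\tau$ except with probability $\Lambda C_1(2\tau)^{1/K}/\rho$. Given also $\theta$, the labels are independent and $\E\ip Y\psi=F(\theta)$. Thus $|\ip Y\psi-F(\theta)|\le\tau$, except with probability $2e^{-2n\tau^2}$.

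Since $\tau\le\delta\kappa\le1$, the exponential terms sum to at most $(2p+4)e^{-n\tau^4/32}$.
\end{proof}

\begin{lemma}\label{lem:posterior}
Given the first sample, the density of $\theta$ is at most $8n_1^2$ times the uniform density.
\end{lemma}
\begin{proof}
The ratio of the two densities is $\mathcal L(\theta)/\overline{\mathcal L}$, where
\[
\mathcal L(\theta)=\prod_{t\le n_1}\sigma\big((2Y_t-1)f_\theta(X_t)\big)
\]
and $\overline{\mathcal L}$ is its average over $\Theta$. Divide $\Theta$ into at most $n_1^2$ congruent cells of side $\rho/n_1$. Within a cell, each $f_\theta(X_t)$ varies by at most $2/n_1$. Since $\ln\sigma$ is $1$-Lipschitz, $\mathcal L$ varies by a factor of at most $e^2<8$. The cell containing $\theta$ therefore contributes at least $\mathcal L(\theta)/(8n_1^2)$ to $\overline{\mathcal L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
If $\sqrt p<r/\zeta$, the output $[p]$ meets all the requirements. Otherwise, with $K,C_1$ from Theorem~\ref{thm:anti}, set
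\begin{equation}\label{eq:params}
\begin{aligned}
\tau_1&=\min\Big\{\delta\kappa,\ \frac12\Big(\frac{\rho\zeta}{C_1m}\Big)^K\Big\},& n_1&=\Big\lceil\frac{32}{\tau_1^4}\ln\frac{6pm}{\zeta}\Big\rceil,\\
\tau_2&=\min\Big\{\delta\kappa,\ \frac12\Big(\frac{\rho\zeta}{8C_1n_1^2}\Big)^K\Big\},& n_2&=\Big\lceil\frac{32}{\tau_2^4}\ln\frac{6p}{\zeta}\Big\rceil .
\end{aligned}
\end{equation}

\textbf{Correctness.} Fix $i\in S$ and consider the pass for its symbol $a$. There are five ways in which $i$ can be missed.
\begin{enumerate}[itemsep=2pt]
\item The reference variables $j_1,\dots,j_{2^m}$ meet $S$. This has probability at most $r/\sqrt p\le\zeta$.
\item They miss $S$, but one of the $m$ vectors $\Bal(i,(w_1,\dots,w_{b_l}))$ is not heavy. These vectors are defined without reference to the labels, whether or not the algorithm computes them. Apply Lemma~\ref{lem:test} to each, with $U$ the coins of the algorithm and $\Lambda=1$, taking $W$ empty when the reference variables meet $S$. The total probability is at most $2\zeta$.
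\item The symbol is abandoned. This has probability at most $\zeta$ by Lemma~\ref{lem:survivors}.
\item Stage 2 is reached with $i\in A_m$, but no round places $i$ before all other members of $S\cap A_m$. This has probability at most $(1-1/r)^R\le\zeta$.
\item Some round does so, but in the first such round the vector of $i$ is not heavy. Let $U$ consist of the first sample and all coins. Let $W$ be the part of that round's chain preceding $i$, and let it be empty if there is no such round. Then $W$ is determined by $U$ and the columns of the second sample outside $S$. By Lemma~\ref{lem:posterior}, Lemma~\ref{lem:test} applies with $\Lambda=8n_1^2$ and bounds the probability by $2\zeta$.
\end{enumerate}
These bounds hold for every value of the weights on which we conditioned. So $\Pr(i\notin L)\le7\zeta=\eta/r$, and a union bound gives $\Pr(S\subseteq L)\ge1-\eta$.

\textbf{Resources.} Lemma~\ref{lem:bessel} gives $|L|\le2qR/\tau_2^2$. For each symbol, the reference chain costs $O(pn_1\tau_1^{-4})$, and level $l$ costs $O(2^l|A_{l-1}|n_1\tau_1^{-4})$. By the abandonment rule, Stage 1 costs $O(pn_1\zeta^{-1}\tau_1^{-6})$ in total.

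If Stage 2 is reached, then $|A_m|\le10\sqrt p/(\zeta\tau_1^2)$, because $2^m\ge\sqrt p/2$. So Stage 2 costs
\[
O(R\,|A_m|^2n_2\tau_2^{-4})=O(p\,R\,n_2\,\zeta^{-2}\tau_1^{-4}\tau_2^{-4}).
\]
By (\ref{eq:params}), every factor other than $p$ is at most $(NC_1/(\delta\kappa))^{O(K^2)}$. This proves the first statement.

A cross with $\Pr(g_k=1)\ge\kappa$ exposes each of its variables with strength $\kappa$, through $a\notin E_i$ and $\varphi(u)=u$. The second statement follows on taking $K=1$ and $C_1=16e^\lambda/(\delta\kappa)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
We use the following guarantee for the Sparsitron.

\begin{theorem}[{\cite[Theorem 3.1]{KM}}]\label{thm:km}
Let $(Z,Y)$ take values in $[-1,1]^k\times\{0,1\}$, with $\E[Y\mid Z]=\sigma(w\cdot Z)$ and $\|w\|_1\le B$ for a known $B$. From $O(B^2\epsilon^{-2}\ln(k/(\epsilon\xi)))$ samples, in time polynomial in $k$ and the sample size, one can compute $\hat w$ such that $\E[(\sigma(\hat w\cdot Z)-\sigma(w\cdot Z))^2]\le\epsilon$ with probability at least $1-\xi$.
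\end{theorem}

\textbf{Step 1: every relevant variable is needed.} For $i\in S$ let $V_i=\E\,\mathrm{Var}(\sigma(f(X))\mid X_{-i})$. This is the smallest mean squared error with which a function of $X_{-i}$ can approximate $\sigma(f)$. Write $X^a$ for $X$ with its $i$-th coordinate set to $a$. By sensitivity and overlap, there are a term $g$ and symbols $a,a'$ such that $\Gamma=g(X^a)-g(X^{a'})$ has $\E\Gamma^2\ge\kappa^2\delta^d$. Overlap and the bound $\sigma'\ge e^{-\lambda}/4$ give
\[
V_i\ge\delta^2(e^{-\lambda}/4)^2\,\E\big[(f(X^a)-f(X^{a'}))^2\big].
\]
Let $\beta$ be the weight of $g$, with $\beta=\gamma$ under (G). Then $f(X^a)-f(X^{a'})=\Gamma_0+\beta\Gamma$, where $\Gamma_0$ does not depend on $\beta$. Two values of $\beta$ at which this has $L^2$ norm at most $t$ differ by at most $2t/(\kappa\delta^{d/2})$. Taking $t=\zeta\rho\kappa\delta^{d/2}/2$, we obtain
\[
V_i\ge v_0:=\delta^{d+2}\big(e^{-\lambda}\zeta\rho\kappa/8\big)^2
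\]
except with probability $\zeta$. So this holds for all $i\in S$, except with probability $\eta/7$.

\textbf{Step 2: pruning the list.} Run Algorithm~\ref{alg:screen} and suppose $S\subseteq L$. For $L'\subseteq L$, take as features the indicators $\one\{x_T=z\}$ with $T\subseteq L'$, $|T|\le d$ and $z\in\cX^T$. There are at most $(1+q|L|)^d$ of them. If $S\subseteq L'$, then $f$ is a linear combination of these features with $\ell_1$ norm at most $\lambda(1+sq^d)$.

On fresh samples, run the Sparsitron with accuracy $v_0/8$ for $L'=L$ and for each $L'=L\setminus\{i\}$. On a further sample, estimate the squared loss of each resulting predictor to within $v_0/8$. The loss of a predictor $h$ equals $\E[(h-\sigma(f))^2]$ plus a constant that does not depend on $h$.

If $i\notin S$, leaving out $i$ raises the estimated loss by at most $v_0/8+v_0/4=3v_0/8$. If $i\in S$, it raises it by at least $v_0-v_0/8-v_0/4=5v_0/8$. Comparing the increase with $v_0/2$ therefore identifies $S$. A last run with $L'=S$ and accuracy $\varepsilon$ gives $\hat f$.

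Choose the confidence parameters so that these runs and estimates fail with total probability at most $\eta/2$. The overall failure probability is then at most $\eta+\eta/7+\eta/2<2\eta$. The number of features, the $\ell_1$ bound and $1/v_0$ are all $N^{O(d)}$, with an implied constant depending only on $\delta,\kappa,\lambda$. This gives the stated bounds. \qed

\subsection{Proofs of Propositions~\ref{prop:examples} and~\ref{prop:hard}}\label{app:props}
\begin{proof}[Proof of Proposition~\ref{prop:examples}]
By overlap and the chain rule, every value of $X_T$ has probability at least $\delta^{|T|}$.

(a) Take $\varphi(u)=\max\{\Delta-|u-v|,0\}$. Then $\varphi(g)$ is non-negative, vanishes when $x_i=a$, and equals $\Delta$ when $g=v$. This gives (\ref{eq:expose}). For a product, let $v\in\{\pm1\}$ be a value of largest modulus, let $a$ minimize $|u_i|$, and put $\Delta=1-|u_i(a)|$.

(b) Take $a=-1$ and $\varphi(u)=\pm u$, with the sign of the conditional expectation in the hypothesis. Then $\E[\varphi(g)\mid X_i,X_{-T}]$ is at most $-\Delta$ when $X_i=-1$ and at least $\Delta$ when $X_i=1$. The latter event has probability at least $\delta$.

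(c) Let $g_k$ expose $i$ with strength $\kappa$ through $(a,\varphi)$, and let $\mathcal V$ be the finite range of $f_0$. The value $|f_0|$ determines all terms, and hence $f_0$ itself. So $\mathcal V$ and $-\mathcal V$ are disjoint, and there is an odd function $\Phi$ on $\mathcal V\cup(-\mathcal V)\cup\{0\}$ with $\Phi(f_0)=\varphi(g_k)$. Extend $\Phi$ by linear interpolation, and by constants beyond the extreme points. If $\Delta$ is the smallest gap in that set, then $\frac\Delta2\Phi$ is odd and $1$-Lipschitz. Since $X_{-S}$ is part of $X_{-T_k}$, the first condition in (\ref{eq:expose}) follows by averaging. The second holds with strength $\kappa\Delta/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $(Z,V)$ be a noisy parity sample. For $c\in[\frac14,\frac34]$ and $0<\beta\le\frac18$, draw $Y\in\{0,1\}$ with mean $c+2\beta V$. Then
\begin{equation}\label{eq:relabel}
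\E[Y\mid Z]=c+\beta\prod_{j\in T}Z_j .
\end{equation}
Independently for each $j$, draw $M_j$ uniformly from $\{1,2\}$ and a sign $\xi_j$ with $\E[\xi_j\mid M_j]=M_j/2$. Put $X_j=M_j\xi_jZ_j$. Then $X$ is uniform on $\{\pm1,\pm2\}^p$. Given $X$, the $Z_j$ are independent with means $X_j/2$. So $\E[Y\mid X]=c+\beta g(X)$, which is the first model.

For $c=\frac12$ and $\beta=\frac14$ the mean $c+2\beta V$ still lies in $[0,1]$. The same construction gives $\E[Y\mid X]=(2+g)/4=\sigma(g_1\ln3)$, which is the second model. The term $g_1$ attains the value $1$, and it is at most $\log_3\frac53<\frac12$ when $x_i=1$ for some $i\in T$. So Proposition~\ref{prop:examples}(a) applies to it.

In the third model, $\sigma(c+\beta\prod_{j\in T}x_j)=c'+\beta'\prod_{j\in T}x_j$, where $c'\in[\sigma(-1),\sigma(1)]\subset[\frac14,\frac34]$ and $0<\beta'\le\beta/4\le\frac18$. This is (\ref{eq:relabel}) with $X=Z$.
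\end{proof}

\end{document}
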